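\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\ckm}{\textsf{C$k$M}\xspace}
\newcommand{\ckmo}{\textsf{C$k$MO}\xspace}
\newcommand{\kmed}{$k$-\textsc{Median}\xspace}
\newcommand{\kmeans}{$k$-\textsc{Means}\xspace}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Ball}{\mathsf{Ball}}
\newcommand{\Ring}{\mathsf{Ring}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Optimal FPT Approximations for Capacitated Clustering\\ with Any Number of Outliers in Every Class of Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

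\begin{document}
\maketitle

\begin{abstract}
In \textsc{Capacitated $k$-Median with Outliers} (\ckmo), we open $k$ facilities and serve all but $m$ clients without exceeding any capacity. Dabas, Gupta and Inamdar showed that this problem can be approximated essentially as well as its outlier-free version \ckm in the same metric space. Their running time is exponential in $m$.

We remove the parameter $m$. To every class $\cM$ of metric spaces we associate a shattering parameter $\rho\in[1,3]$. We give a deterministic $(1+(\rho-1)/e+\epsilon)$-approximation for \ckmo on $\cM$ that runs in time $f(k,\epsilon)\cdot|I|^{O(1)}$, for arbitrary hard capacities and arbitrary $m$. Under Gap-ETH, and up to an arbitrarily small distortion of the metrics, no better ratio is possible on $\cM$ even without outliers. Thus the optimal FPT ratio of \ckm carries over to \ckmo, class by class, with $k$ as the only parameter.

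In particular, we obtain approximation schemes for \ckmo in $\ell_1$ and Euclidean spaces of any dimension, in doubling metrics and in minor-free graphs. In general metrics the ratio drops from $3+\epsilon$ to $1+2/e+\epsilon$. The results extend to the \kmeans and $k$-\textsc{Facility Location} objectives.
\end{abstract}

\section{Introduction}\label{sec:intro}

Capacities and outliers are two of the most common additions to clustering objectives such as \kmed and \kmeans. Capacities limit the load of a center, and outliers keep noisy points from dictating the solution. Noise often makes up a fixed fraction of the data. An algorithm that is exponential in the number of outliers is then exponential in the input size, however small $k$ is. This leads to the following question.

\begin{tcolorbox}
In a given class of metric spaces, can capacitated clustering with \emph{arbitrarily many} outliers be approximated as well as capacitated clustering without outliers, in time FPT in $k$?
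\end{tcolorbox}

We study the following problem, where $z\ge1$ is a fixed integer.

\begin{tcolorbox}[colback=white]
\textsc{Capacitated $(k,z)$-Clustering with Outliers}\\
\textbf{Input:} An instance $I$ consisting of a finite metric space $(P,d)$, a set $C$ of $n$ clients and a set $\cF$ of facilities located at points of $P$, capacities $u_f\in\mathbb N$, and integers $k,m$.\\
\textbf{Task:} Choose at most $k$ distinct facilities $f_1,f_2,\dots$ and disjoint clusters $C_1,C_2,\dots\subseteq C$ with $|C_i|\le u_{f_i}$ and $\sum_i|C_i|\ge n-m$, minimizing $\sum_i\sum_{c\in C_i}d(c,f_i)^z$.
\end{tcolorbox}

The case $z=1$ is \ckmo, and if also $m=0$ it is \ckm. The case $z=2$ is the \kmeans version.

\medskip\noindent\textbf{\textsf{FPT Approximations.}}
For \kmed in general metrics, the best ratio achievable in time $f(k)\cdot|I|^{O(1)}$ is $1+2/e+\epsilon$ under Gap-ETH \cite{CGKLL,Man}. A recent preprint attains it in polynomial time \cite{OAI}. For \ckm, Adamczyk et al.~\cite{ABMMW} obtained $7+\epsilon$ in FPT time. Cohen-Addad and Li \cite{CL} obtained $3+\epsilon$, as well as $1+\epsilon$ in Euclidean spaces. Dai, Li and Peng \cite{DLP} extended the ratio $3+\epsilon$ to general norm objectives.

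Agrawal et al.~\cite{AISX} reduced uncapacitated clustering with outliers to clustering without them. Dabas, Gupta and Inamdar \cite{DGI}, and independently Jaiswal and Kumar \cite{JK}, did so in the presence of capacities. The main theorem of \cite{DGI} turns a $\gamma$-approximation for \ckm into a $(\gamma+\epsilon)$-approximation for \ckmo in the same metric space, with overhead $((k+m)/\epsilon)^{O(m)}\cdot|I|^{O(1)}$.

\paragraph{Recent Work on Structured Metrics.}
Building on Abbasi et al.~\cite{Abb}, Bhore, Gadekar and Inamdar \cite{BGI} gave FPT approximation schemes for capacitated clustering in metrics of bounded scatter dimension, which include doubling and minor-free metrics. They treat outliers through the reductions above, so the dependence on $m$ is again exponential.

\subsection{Our Results and Techniques}

Our guarantee depends on how widely the distances in a metric can shatter a large set of points. The following is a multiplicative variant of fat-shattering \cite{KS}.

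\begin{definition}\label{def:pattern}
Let $D\ge1$, $\rho>1$ and $\eta>0$. A \emph{$(D,\rho,\eta)$-pattern} consists of points $x_1,\dots,x_D$, points $y_S$ for all $S\subseteq[D]$, and a scale $r>0$, such that
\[
r\le d(x_t,y_S)\le(1+\eta)r\quad\text{if }t\in S,\qquad d(x_t,y_S)\ge\rho r\quad\text{if }t\notin S.
\]
The \emph{contrast} $\rho(\cM)$ of a class $\cM$ of metric spaces is the infimum of all $\rho>1$ for which there are $D,\eta$ such that no member of $\cM$ contains a $(D,\rho,\eta)$-pattern.
\end{definition}

\begin{theorem}[Informal]\label{thm:informal}
For every class $\cM$ and every $\epsilon>0$, \textsc{Capacitated $(k,z)$-Clustering with Outliers} on $\cM$ has a deterministic $\bigl(1+\frac{\rho(\cM)^z-1}{e}+\epsilon\bigr)$-approximation that runs in time FPT in $k$, for arbitrary $m$.
\end{theorem}

Figure~\ref{fig:cor} lists some consequences, all of which are unconditional. The standard reduction from maximum coverage gives a matching lower bound that uses no outliers. This yields a version of the main theorem of \cite{DGI} without the parameter $m$.

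\begin{theorem}[Informal]\label{thm:informal2}
Assume Gap-ETH. Suppose \ckm has an FPT $\gamma$-approximation on a class $\cM$ that tolerates some positive distortion of the metric. Then \ckmo has a $(\gamma+\epsilon)$-approximation on $\cM$ that is FPT in $k$ alone.
\end{theorem}

Unlike the theorem of \cite{DGI}, Theorem~\ref{thm:informal2} is conditional and is not a black-box reduction. Also, our dependence on $k$ is doubly exponential, so the earlier algorithms are faster when $m$ is small.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Metric & Contrast & Ours, $z=1$ & Ours, $z=2$ & Earlier (FPT in $k$ and $m$)\\\hline
$\ell_p$, $1\le p\le2$, any dimension & $1$ & $1+\epsilon$ & $1+\epsilon$ & $1+\epsilon$ for $p=2$ \cite{CL,DGI,JK}\\\hline
Doubling or minor-free & $1$ & $1+\epsilon$ & $1+\epsilon$ & $1+\epsilon$ \cite{BGI}\\\hline
Distances in $[1,\Delta]$, $\Delta\le3$ & $\Delta$ & $1+\frac{\Delta-1}{e}+\epsilon$ & $1+\frac{\Delta^2-1}{e}+\epsilon$ & --\\\hline
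Arbitrary & $3$ & $1+\frac2e+\epsilon$ & $1+\frac8e+\epsilon$ & $3+\epsilon$ and $9+\epsilon$ \cite{DGI,JK}\\\hline
\end{tabular}
\caption{Ratios for capacitated clustering with outliers. Our running times are FPT in $k$ and $\epsilon$ only.}\label{fig:cor}
\end{figure}

\noindent\textbf{\textsf{Partition refinement and comparison to related work.}}
The reductions in \cite{AISX,DGI} sample a coreset whose size grows with $m$, and enumerate the outliers in it. For large $m$, an optimal cluster may be a vanishing fraction of the clients around it, so a small sample can miss it entirely. We instead maintain a partition of all clients into few parts. In each round we guess, for every part, the histogram of its distances to an optimal facility. We pick a facility with the same histograms, and refine the partition by the distances to this pick.

As in the regularity method \cite{FK}, an energy increment argument gives a long window of rounds in which the histograms barely change. In this window, the distances to successive picks behave like independent samples. If two very different distances were both frequent in one part, the picks would form a pattern. The closest precedent we know for this use of shattering is the FPT approximation scheme for maximum coverage in bounded VC-dimension \cite{BKL}.

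\medskip\noindent\textbf{\textsf{Our rounding and analysis.}}
We choose one pick per cluster at random from the window. (A random choice from a short list per optimal element also appears in \cite{Ina}.) The picks compete for clients. Contention resolution \cite{FV} lets each keep a $1-1/e$ fraction of what it asks for. The rest is made up inside the same part, at distances at most $\rho$ times larger.

The remaining difficulty is that the cluster sizes must be reproduced \emph{exactly}, although we cannot afford to guess them, and may have no known point near a cluster. An exchange argument locates each cluster in a bounded number of steps. The clients very close to a facility, who may be far too many to count approximately, are then handled by a separate step.

\section{Preliminaries}\label{sec:prelims}

Distances are rational, and clients and facilities may be co-located. $\Ball(p,r)$ is the closed ball of radius $r$ around $p$. For $v\in\mathbb R^C$ and $S\subseteq C$, let $v(S)=\sum_{c\in S}v(c)$, and let $\|v\|$ be the Euclidean norm. Constants in $O(\cdot)$ depend only on $z$. For $x,y\ge0$ and $0<\delta\le1$, the binomial theorem gives
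\begin{equation}\label{eq:tri}
(x+\delta y)^z\le x^z+2^z\delta\,(x^z+y^z).
\end{equation}

\noindent\textbf{\textsf{Fractional assignments.}}
A fractional assignment to distinct facilities $g_1,\dots,g_k$ consists of vectors $y_j\in\mathbb R_{\ge0}^C$ with $\sum_jy_j(c)\le1$ for every client $c$. Its cost is $\sum_{j,c}y_j(c)d(c,g_j)^z$. It is feasible if $y_j(C)\le u_{g_j}$ for all $j$ and $\sum_jy_j(C)\ge n-m$. Feasible assignments are flows in a network with a zero-cost dummy facility of capacity $m$. So, for given facilities, there is a cheapest one that is integral, and it can be found in polynomial time.

\medskip\noindent\textbf{\textsf{Trivial cases.}}
An instance is feasible exactly when its $k$ largest capacities sum to at least $n-m$. In a solution of cost zero, each point of $P$ serves its own clients, and may as well use its largest facilities. Dynamic programming over the points finds such a solution if there is one. We therefore assume $0<\opt<\infty$.

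\section{The Algorithm}\label{sec:alg}

Let $\epsilon,\eta\in(0,1)$ and $1<\rho\le4$, and suppose that the metric has no $(D,\rho,\eta)$-pattern. Put $\alpha=1+(\rho^z-1)/e$. Let $\delta$ be the largest reciprocal of an integer with $\delta\le\min\{\eta,\epsilon/(c_zk)\}$, where $c_z\ge16$ is a sufficiently large constant. There is no $(D,\rho,\delta)$-pattern. We may assume $\rho\ge1+2\delta$, since raising $\rho$ to this value changes $\alpha$ by $O(\delta)$. Define
\[
\Lambda=\delta^{-5},\quad L=\lceil\log_{1+\delta}\Lambda\rceil,\quad \theta=\frac{\delta}{kL\Lambda^z},\quad \beta=(\theta^2/4)^D,\quad \xi=\theta^2\beta^2,
\]
\[
W=\max\{D,\theta^{-3}\},\qquad T=W\lceil2k/\xi\rceil,\qquad J=k+1+(2/\delta^2)^z.
\]

To \emph{guess} a value means to branch over all its possibilities. A branch that asks for a nonexistent facility is abandoned. Every other branch lists some sets of facilities. We compute an optimal assignment for each listed set and return the cheapest feasible solution. The cost analysis follows a branch in which all guesses are correct.

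\medskip\noindent\textbf{\textsf{Setup.}}
Guess $Z=\zeta^z$, with $\zeta$ a power of two, such that $2\opt\le Z<2^{z+1}\opt$. Replace $d$ by the metric $\min\{d,5\zeta\}$. A solution whose new cost is below $5^zZ$ has the same cost in both metrics. The truncation creates no $(D,\rho,\delta)$-pattern: the short distances of a pattern are strictly below its long ones, so they were not truncated.

Guess the number of nonempty clusters in an optimal solution, and call it $k$ from now on. As in \cite{CL}, use color coding \cite{NSS} to guess a partition $\cF=F_1\cup\dots\cup F_k$ with the $j$-th optimal facility in $F_j$. This takes $2^{O(k)}\log|I|$ branches.

The analysis maintains a \emph{reference solution} $(f_j,C_j)_{j\in[k]}$ with $f_j\in F_j$ and cost at most $Z$. Initially it is the optimal solution. It will change at most $k$ times, but the sizes $n_j=|C_j|$ never change. For $S\subseteq C$, let $\cost(S)$ be the amount paid by the clients of $S$ in the reference solution.

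An index $j$ is \emph{settled} once the algorithm has committed to the facility $f_j$. We then put $\ell_j=f_j$ and $R_j=0$. Initially no index is settled. For each unsettled $i$, the main loop below supplies a \emph{leader} $\ell_i$ and a radius $R_i>0$ with $d(\ell_i,f_i)\le R_i$. From now on, $i$ ranges over the unsettled indices. Put
\[
r_i=\delta^3R_i,\qquad \mu_i=Z\Bigl(\frac{\delta}{\Lambda r_i}\Bigr)^z,\qquad \Omega_i=C\cap\Ball(\ell_i,R_i/\delta).
\]
The ball $\Ball(\ell_i,R_i/\delta)$ has diameter at most $\Lambda r_i$. Let $r_{i,a}=(1+\delta)^ar_i$. For $g\in\Ball(\ell_i,R_i)$ and $a\in[L]$, let
\[
\Ring_i(g,a)=\{c\in\Omega_i: r_{i,a-1}<d(c,g)\le r_{i,a}\}.
\]
These rings partition $\Omega_i\setminus\Ball(g,r_i)$. We split $C_i$ into three sets:
\begin{itemize}
\item the \emph{core} $K_i=C_i\cap\Ball(f_i,r_i)$;
\item the \emph{middle} $M_i=\bigcup_aM_{i,a}$, where $M_{i,a}=C_i\cap\Ring_i(f_i,a)$;
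\item the \emph{far} clients $C_i\setminus\Omega_i$.
\end{itemize}
All clients of a settled cluster are also called far. A client of $C_i\setminus K_i$ pays more than $r_i^z$, so
\begin{equation}\label{eq:mass}
\sum_i|M_i|\,r_i^z\le\sum_i(n_i-|K_i|)\,r_i^z\le Z.
\end{equation}

\noindent\textbf{\textsf{The procedure \textsc{Refine}.}}
For each $i$, guess $v_i$, which is $\cost(K_i)$ rounded up to a multiple of $\delta Z$. Also guess $b_i$, which is $n_i-|K_i|$ rounded up to a multiple of $\mu_i$. Let $\kappa_i(g)$ be the largest size of a set $S\subseteq C\cap\Ball(g,r_i)$ with $\sum_{c\in S}d(c,g)^z\le v_i$. The \emph{score} of $g$ is $\min\{u_g,\kappa_i(g)+b_i\}$.

Two clients lie in the same part of the initial partition $\cP_1$ of $C$ if, for every $i$, either both are outside $\Omega_i$, or both are in $\Omega_i$ and have the same values $\lfloor d(\cdot,\ell_j)/(\delta r_i)\rfloor$ for all $j\in[k]$. Round $t=1,\dots,T$ is as follows.
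\begin{enumerate}
\item Let $P_i^t=\{\ell_1,\dots,\ell_k,g_i^1,\dots,g_i^{t-1}\}$. Guess whether $d(p,f_i)\le4r_i$ for some $i$ and some $p\in P_i^t$. If so, guess such a pair $(i,p)$, \emph{report} it, and stop.
\item The \emph{signature} of $g$ for index $i$ is the list of numbers $\lfloor\log_{1+\theta}|B\cap\Ring_i(g,a)|\rfloor$ for $B\in\cP_t$ and $a\in[L]$, with $-\infty$ for an empty set. For each $i$, guess the signature of $f_i$.
\item For each $i$, consider the facilities of $F_i\cap\Ball(\ell_i,R_i)$ that have this signature and are at distance more than $4r_i$ from $P_i^t$. Let the \emph{pick} $g_i^t$ be one of maximum score.
\item Obtain $\cP_{t+1}$ by refining $\cP_t$ by all the sets $\Ring_i(g_i^t,a)$.
\end{enumerate}
If no pair is reported, list every set consisting of the settled facilities and one pick for each $i$.

In Step 3 the facility $f_i$ is a candidate, and its score is at least $n_i$. The picks therefore have the following properties.
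\begin{itemize}
\item[(P1)] If $B$ is a union of parts of $\cP_t$, then $|B\cap\Ring_i(g_i^t,a)|$ and $|B\cap\Ring_i(f_i,a)|$ are within a factor $1+\theta\le2$ of each other.
\item[(P2)] $u_{g_i^t}\ge n_i$ and $\kappa_i(g_i^t)>|K_i|-\mu_i$.
\item[(P3)] The picks for $i$ are at distance more than $4r_i$ from each other and from all of $\ell_1,\dots,\ell_k$.
\end{itemize}
The following lemma is the heart of the paper. We prove it in Sections~\ref{sec:single} and~\ref{sec:multi}.

\begin{lemma}\label{lem:key}
If \textsc{Refine} reports no pair, then some listed set has a feasible assignment of cost at most $\alpha\cdot\cost(C)+O(k\delta)Z$.
\end{lemma}

\noindent\textbf{\textsf{The main loop.}}
The algorithm works in phases. If all indices are settled, it lists $\{f_1,\dots,f_k\}$ and stops. Otherwise it runs the following phase.
\begin{enumerate}
\item[(a)] For each $i$, guess $w_i$, which is $\cost(C_i)$ rounded up to a multiple of $\delta Z$, and set $A_i=F_i$. Let $N_i(g)$ be the largest size of a set $S\subseteq C$ with $|S|\le u_g$ and $\sum_{c\in S}d(c,g)^z\le w_i$.
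\item[(b)] For each $i$ whose set $A_i$ has just been assigned, choose a new leader $\ell_i\in A_i$ maximizing $N_i$. Guess whether it is \emph{close}, meaning $n_i\,d(\ell_i,f_i)^z\le\delta^zZ$. If it is close, or is the $J$-th leader of $i$ in this phase, guess the leader given by Lemma~\ref{lem:exchange}, settle $i$ with it, and end the phase. Otherwise guess the power of two $R_i$ with $d(\ell_i,f_i)\le R_i<2d(\ell_i,f_i)$.
\item[(c)] Run \textsc{Refine}. If it reports $(i,p)$, replace $A_i$ by $A_i\cap\Ball(p,4r_i)$ and return to (b). Otherwise the branch ends.
\end{enumerate}

\begin{lemma}\label{lem:exchange}
Suppose a phase ends in Step (b) at index $i$. Then, for some leader $h$ of $i$ in this phase, there is a solution with $h$ in place of $f_i$, the same other facilities, the same cluster sizes, and cost at most $\cost(C)+O(\delta)Z$. It becomes the new reference solution.
\end{lemma}
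\begin{proof}
We always have $f_i\in A_i$, so every leader $h$ satisfies $u_h\ge N_i(h)\ge N_i(f_i)\ge n_i$. If the last leader is close, we assign $C_i$ to it and apply \eqref{eq:tri}.

Otherwise there are $J$ leaders $h_1,\dots,h_J$, none of them close. Let $\Delta_t=d(h_t,f_i)$. Both $h_{t+1}$ and $f_i$ lie in a ball of radius less than $8\delta^3\Delta_t$, so $\Delta_{t+1}\le\delta^2\Delta_t$. As $h_J$ is not close, we get
\begin{equation}\label{eq:chain}
Z<n_i(\delta\Delta_t)^z\qquad\text{for all }t<J.
\end{equation}
The annuli $\{x:\delta\Delta_t/2<d(x,f_i)\le3\Delta_t\}$ for $t<J$ are disjoint. At least $(2/\delta^2)^z$ of them contain no reference facility. So the clients in one of these pay at most $(\delta^2/2)^zZ$ in total. Fix its index $t$, and put
\[
h=h_t,\qquad \Delta=\Delta_t,\qquad A=\{c\in C:\delta\Delta<d(c,f_i)\le2\Delta\}.
\]
Every served client in $A$ pays at least $(\delta\Delta/2)^z$. Hence the number $q$ of served clients in $A$ satisfies $q(\Delta/\delta)^z\le Z$. By \eqref{eq:chain}, $q\le n_i/2$.

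Take a set $S$ of $n_i$ clients with $\sum_{c\in S}d(c,h)^z\le w_i$, and assign $S\cap A$ to $h$. The facility $h$ now needs a substitute for each client of $S\setminus A$. Every other cluster needs a substitute for each client it has lost. In total at most $n_i-|C_i\cap S\cap A|$ substitutes are needed, and this is exactly the size of $C_i\setminus(S\cap A)$. Choose them by a uniformly random injection into this set.

The set has at least $n_i/2$ elements, so by \eqref{eq:chain} each substitute $c'$ satisfies $\E[(d(c',f_i)/\delta)^z]\le2\Delta^z$. There are two cases.
\begin{itemize}
\item If $c'$ replaces $c\in S\setminus A$, then $d(c',h)\le\Delta+d(c',f_i)$ and $d(c,h)\ge(1-\delta)\Delta$. By \eqref{eq:tri}, $\E[d(c',h)^z]\le(1+O(\delta))d(c,h)^z$.
\item If $c'$ replaces $c\in C_j\cap S\cap A$ with $j\ne i$, then $d(c',f_j)\le d(c,f_j)+2\Delta+d(c',f_i)$. By \eqref{eq:tri}, the expected increase is $O(\delta)(d(c,f_j)^z+(\Delta/\delta)^z)$. There are at most $q$ such clients.
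\end{itemize}
The expected total increase is $O(\delta)Z$, so some injection achieves this bound.
\end{proof}

\begin{lemma}\label{lem:time}
The algorithm runs in time $2^{2^{(k/(\epsilon\eta))^{O(D)}}}\cdot|I|^{O(1)}$.
\end{lemma}
\begin{proof}
The setup has $2^{O(k)}|I|^{O(1)}$ branches. After it, a branch has at most $k$ phases, each with at most $kJ$ calls to \textsc{Refine}. We have $T=(k/\delta)^{O(D)}$ and $|\cP_t|\le(\Lambda/\delta+3)^{k^2}(L+1)^{kT}$. By \eqref{eq:mass}, there are at most $(\Lambda/\delta)^z+2$ choices for $b_i$. A leader that is not close has $\delta\zeta/n<d(\ell_i,f_i)\le5\zeta$, which leaves $O(\log(n/\delta))$ choices for $R_i$.

Count each entry of a signature as one guess. Then, for some $G=2^{(k/\delta)^{O(D)}}$, a branch makes at most $G$ guesses, each with at most $G\log(2n)$ options. Finally, $(G\log(2n))^G\le G^{O(G)}n$. The values $N_i$ and $\kappa_i$ are computed by sorting, and a branch lists at most $T^k$ sets.
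\end{proof}

We can now prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Let $\epsilon,\eta\in(0,1)$, $D\ge1$ and $1<\rho\le4$. On metrics without a $(D,\rho,\eta)$-pattern, \textsc{Capacitated $(k,z)$-Clustering with Outliers} has a deterministic $(1+(\rho^z-1)/e+\epsilon)$-approximation with the running time of Lemma~\ref{lem:time}, for arbitrary $m$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exchange} is applied at most $k$ times. By induction, the reference cost stays at most $\opt+O(k\delta)Z\le2\opt\le Z$, provided that $c_z$ is large enough. The branch ends either by listing the reference facilities or in the situation of Lemma~\ref{lem:key}. In both cases we find a solution of cost at most $\alpha\opt+O(k\delta)Z\le(\alpha+\epsilon)\opt$. This is below $5^zZ$, so the bound also holds in the original metric.
\end{proof}

Theorem~\ref{thm:informal} follows by taking $\rho$ slightly above $\rho(\cM)$, which is at most $3$ by Lemma~\ref{lem:classes}. Then $D$ and $\eta$ depend only on $\cM$, $z$ and $\epsilon$.

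\section{Single Cell Case}\label{sec:single}

Fix a run of \textsc{Refine} that reports no pair. We first choose the rounds whose picks we will use. We then bound the distances from these picks within a single part.

Let $\Pi_t$ be the orthogonal projection on $\mathbb R^C$ that averages a vector over each part of $\cP_t$. Define
\[
p_{i,a}^t=\Pi_t\one_{M_{i,a}},\qquad \nu_{i,a}^t=\Pi_t\one_{\Ring_i(f_i,a)}.
\]
Let $U_i^t$ be the union of all parts $B\in\cP_1\cup\dots\cup\cP_t$ with $|B\cap M_i|\ge\theta|B|$. The maximal such parts are disjoint, so $|U_i^t|\le|M_i|/\theta$.

\begin{lemma}\label{lem:window}
There is a \emph{window} $\{s,\dots,s+W-1\}\subseteq[T]$ such that, for every $i$ and every $t$ in the window,
\[
\sum_a\|p_{i,a}^t-p_{i,a}^s\|^2+\theta\sum_a\|(\nu_{i,a}^t-\nu_{i,a}^s)\one_{U_i^s}\|^2\le\xi|M_i|.
\]
\end{lemma}
\begin{proof}
If $M_i$ is empty, both sides are zero, so we ignore such $i$. Let
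\[
\Phi_i(t)=\sum_a\|p_{i,a}^t\|^2+\theta\sum_a\|\nu_{i,a}^t\one_{U_i^t}\|^2.
\]
Then $0\le\Phi_i(t)\le2|M_i|$. For $s\le t$, the set $U_i^s$ is a union of parts of $\cP_s$ and is contained in $U_i^t$. By Pythagoras' theorem, $\Phi_i(t)-\Phi_i(s)$ is therefore at least the left side of the claimed inequality. In particular, each $\Phi_i$ is nondecreasing. The sum $\sum_i\Phi_i/|M_i|$ lies in $[0,2k]$, so it grows by at most $\xi$ within one of $T/W$ disjoint windows.
\end{proof}

Call the parts of $\cP_s$ \emph{cells}. For a cell $B$, put $m(i,a,B)=|M_{i,a}\cap B|$. The triple $(i,a,B)$ is \emph{dense} if $m(i,a,B)\ge\theta|B|$, and \emph{sparse} otherwise. The cell of a dense triple is contained in $U_i^s\cap\Omega_i$.

A cell $B\subseteq U_i^s$ is \emph{$i$-stable} if
\[
\sum_a\|(\nu_{i,a}^{t}-\nu_{i,a}^s)\one_B\|^2\le\beta^2|B|
\]
for $t=s+W-1$. By Pythagoras' theorem, this then holds for all $t$ in the window. By Lemma~\ref{lem:window}, the cells in $U_i^s$ that are not $i$-stable contain at most $\xi|M_i|/(\theta\beta^2)=\theta|M_i|$ clients in total.

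The next lemma is the only step of the analysis that uses the absence of patterns.

\begin{lemma}\label{lem:cell}
Let $(i,a,B)$ be dense and let $B$ be $i$-stable. For every $t$ in the window, at most $2L\theta\cdot m(i,a,B)$ clients $c\in B$ have $d(c,g_i^t)>\rho\,r_{i,a}$.
\end{lemma}
\begin{proof}
Each such client lies in $\Ring_i(g_i^t,b)$ for some $b$ with $r_{i,b}>\rho\,r_{i,a}$. We show that $|B\cap\Ring_i(f_i,b)|<\theta^2|B|$ for every such $b$. By (P1), the number of these clients is then at most $2L\theta^2|B|\le2L\theta\cdot m(i,a,B)$.

Suppose this fails for some $b$. Then both $\nu_{i,a}^s$ and $\nu_{i,b}^s$ are at least $\theta^2$ on $B$. For a word $\omega\in\{a,b\}^h$ with $h\le D$, let
\[
B_\omega=B\cap\bigcap_{l=1}^h\Ring_i(g_i^{s+l-1},\omega_l).
\]
We prove by induction on $h$ that $|B_\omega|\ge(\theta^2/4)^h|B|$. The case $h=0$ is trivial. Let $h<D$ and $x\in\{a,b\}$. The set $B_\omega$ is a union of parts of $\cP_{s+h}$, and $s+h$ is in the window. Stability and the Cauchy--Schwarz inequality give
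\[
|B_\omega\cap\Ring_i(f_i,x)|=\nu_{i,x}^{s+h}(B_\omega)\ge\theta^2|B_\omega|-\beta|B|\ge\theta^2|B_\omega|/2.
\]
By (P1), $|B_{\omega x}|\ge\theta^2|B_\omega|/4$, which completes the induction.

Hence, for every $S\subseteq[D]$, some client lies in ring $a$ of $g_i^{s+l-1}$ for all $l\in S$, and in ring $b$ for all $l\notin S$. These clients and the picks $g_i^s,\dots,g_i^{s+D-1}$ form a $(D,\rho,\delta)$-pattern at scale $r_{i,a-1}$, a contradiction.
\end{proof}

\section{Analysis of Multiple Cells Case}\label{sec:multi}

For each $i$, choose $t_i$ independently and uniformly from the window, and put $g_i=g_i^{t_i}$. For settled $j$, put $g_j=f_j$. These facilities are distinct because $g_j\in F_j$. We will build a fractional assignment in which each $g_j$ has load exactly $n_j$. By (P2), such an assignment is feasible.

\subsection{Claiming clients}

\begin{lemma}\label{lem:claims}
There are random vectors $X_{i,a}\in[0,1]^C$, depending only on $t_i$ and supported on $\Ring_i(g_i,a)$, with means $x_{i,a}=\E X_{i,a}$, such that:
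\begin{enumerate}
\item[(i)] $X_{i,a}(B)\le m(i,a,B)$ for every cell $B$;
\item[(ii)] $\sum_{i,a}x_{i,a}(c)\le1$ for all $c$, and $x_{i,a}\le2\theta$ on $B$ whenever $(i,a,B)$ is sparse;
\item[(iii)] $\sum_ax_{i,a}(C)\ge(1-2kL\theta)|M_i|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t$ in the window, define a vector $V_{i,a}^t$ as follows. In each part $B'\in\cP_t$, spread mass $|M_{i,a}\cap B'|$ uniformly over $B'\cap\Ring_i(g_i^t,a)$. By (P1) this is possible, and $V_{i,a}^t\le1+\theta$.

We have $\Pi_tV_{i,a}^t=p_{i,a}^t$, and $V_{i,a}^t$ is constant on the parts of $\cP_{t+1}$. So the vectors $V_{i,a}^t-p_{i,a}^t$ for different $t$ are orthogonal, and each has squared norm at most $\|V_{i,a}^t\|^2\le2|M_{i,a}|$. Let $\bar V_{i,a}$ be the average of $V_{i,a}^t$ over the window. Together with Lemma~\ref{lem:window}, we get
\[
\sum_a\|\bar V_{i,a}-p_{i,a}^s\|^2\le(4/W+2\xi)|M_i|\le4\theta^2|M_i|.
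\]
Since $\max\{v-\theta,0\}\le v^2/(4\theta)$ for all real $v$, this implies
\begin{equation}\label{eq:excess}
\sum_{a,c}\max\{\bar V_{i,a}(c)-p_{i,a}^s(c)-\theta,\,0\}\le\theta|M_i|.
\end{equation}
Set $X_{i,a}(c)=0$ if $\bar V_{i,a}(c)=0$, and otherwise
\[
X_{i,a}(c)=\frac{V_{i,a}^{t_i}(c)}{1+kL\theta}\cdot\min\Bigl\{1,\frac{p_{i,a}^s(c)+\theta}{\bar V_{i,a}(c)}\Bigr\}.
\]
Then $X_{i,a}\le1$, and (i) holds because $V_{i,a}^t(B)=m(i,a,B)$. The mean is $x_{i,a}=\min\{\bar V_{i,a},p_{i,a}^s+\theta\}/(1+kL\theta)$. The sets $M_{i,a}$ are disjoint, so $\sum_{i,a}p_{i,a}^s\le1$, and (ii) follows. Finally, (iii) follows from \eqref{eq:excess}.
\end{proof}

Several facilities may claim the same client. We give priority to sparse claims. Among the dense ones we use the exponential acceptance rule of \cite{EHKS,LS}.

\begin{lemma}\label{lem:grants}
There are vectors $0\le Y_{i,a}\le X_{i,a}$, determined by $(t_i)_i$, with $\sum_{i,a}Y_{i,a}(c)\le1$ for all $c$, such that
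\[
\E[m(i,a,B)-Y_{i,a}(B)]\le\err(i,a,B)+\begin{cases}m(i,a,B)/e&\text{if $(i,a,B)$ is dense,}\\0&\text{otherwise.}\end{cases}
\]
Here $\err\ge0$, and $\sum_{a,B}\err(i,a,B)\le4kL\theta|M_i|$ for each $i$.
\end{lemma}
\begin{proof}
Fix a client $c$ in a cell $B$. In this proof $j$ also ranges over the unsettled indices. Let $S_i$ and $H_i$ be the sums of $X_{i,a}(c)$ over the sparse and the dense triples $(i,a,B)$, respectively. At most one $X_{i,a}(c)$ is nonzero for each $i$, so $S_i,H_i\le1$ and $S_iH_i=0$. Let $h_i=\E H_i$ and $q_i(\lambda)=\int_0^\lambda e^{-\sigma h_i}\,d\sigma$. Put
\[
\pi_i=H_i\int_0^1e^{-\lambda h_i}\prod_{j\ne i}\bigl(1-H_jq_j(\lambda)\bigr)\,d\lambda\ \in[0,H_i].
\]
By the product rule, $\sum_i\pi_i=1-\prod_j(1-H_jq_j(1))\le1$. Also $\E[1-H_jq_j(\lambda)]=e^{-\lambda h_j}$. Independence and $\sum_jh_j\le1$ now give $\E\pi_i\ge h_i\int_0^1e^{-\lambda}d\lambda=(1-1/e)h_i$. The same computation gives $\E[\pi_i\mid t_i]\ge(1-1/e)H_i$.

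For the index $a$ with $X_{i,a}(c)>0$, if there is one, set
\[
Y_{i,a}(c)=(S_i+\pi_i)\prod_{j\ne i}(1-S_j),
\]
and set all other $Y_{i,a}(c)$ to zero. The sparse terms sum to at most $1-\prod_j(1-S_j)$, and the dense terms to at most $\prod_j(1-S_j)$. So the total is at most $1$.

The product reduces $S_i+\pi_i$ by at most $X_{i,a}(c)\sum_{j\ne i}S_j$, and $\E\sum_{j\ne i}S_j\le2kL\theta$ by Lemma~\ref{lem:claims}(ii). Thus $\E Y_{i,a}(c)$ is at least $(1-2kL\theta)x_{i,a}(c)$ in the sparse case, and at least $(1-1/e-2kL\theta)x_{i,a}(c)$ in the dense case. Take
\[
\err(i,a,B)=m(i,a,B)-x_{i,a}(B)+2kL\theta\cdot m(i,a,B),
\]
and apply parts (i) and (iii) of Lemma~\ref{lem:claims}.
\end{proof}

\subsection{Filling the cells}

Call $i$ \emph{heavy} if $|K_i|>4\mu_i$, and \emph{light} otherwise. Let $Q$ be the set of clients served by the reference solution, excluding the heavy cores. We build a fractional assignment $(y_j)$ with $y_j(B)=|C_j\cap Q\cap B|$ for every cell $B$ and every $j\in[k]$.
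\begin{enumerate}
\item Assign $Y_{i,a}$ to $g_i$.
\item For each far client $c\in C_j$, assign its unused fraction $1-\sum_{i,a}Y_{i,a}(c)$ to $g_j$.
\item The demands that remain in a cell $B$ are the deficits $m(i,a,B)-Y_{i,a}(B)$, the displaced fractions of far clients, and the clients of light cores in $B$. Spread each of these demands over $B$, in proportion to the fractions left unused after Step 2.
\end{enumerate}
Suppose Steps 1 and 2 place mass $v$ in $B$. The remaining demand is $|Q\cap B|-v$ and the unused mass is $|B|-v$, so Step 3 is possible. It adds at most $|Q\cap B|/|B|$ to any client. Writing $y=\sum_jy_j$, we obtain
\begin{equation}\label{eq:load}
y(c)\le\sum_{i,a}X_{i,a}(c)+\one[c\text{ is far}]+\frac{|Q\cap B|}{|B|}\qquad\text{for }c\in B.
\end{equation}

\begin{lemma}\label{lem:fill}
The expected cost of $(y_j)$ is at most $\alpha\cdot\cost(Q)+O(k\delta)Z$.
\end{lemma}
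\begin{proof}
Mass that stands for a core or middle client of $i$ stays in $\Omega_i$, so it pays at most $(\Lambda r_i)^z$ per unit. In particular, a light core pays at most $4\mu_i(\Lambda r_i)^z=4\delta^zZ$.

Next consider the mass of a triple $(i,a,B)$, and write $m'=m(i,a,B)$. The part placed in Step 1 pays at most $r_{i,a}^z$ per unit. There are three cases.
\begin{itemize}
\item The triple is sparse. By Lemma~\ref{lem:grants}, its expected cost is at most $r_{i,a}^zm'+(\Lambda r_i)^z\err(i,a,B)$.
\item The triple is dense and $B$ is $i$-stable. By Lemma~\ref{lem:cell}, all but $2L\theta m'$ units of the deficit pay at most $\rho^zr_{i,a}^z$ each. By Lemma~\ref{lem:grants}, the expected cost is at most
\[
\Bigl(1+\frac{\rho^z-1}{e}\Bigr)r_{i,a}^zm'+O\bigl((\Lambda r_i)^z\bigr)\bigl(\err(i,a,B)+L\theta m'\bigr).
\]
\item The triple is dense and $B$ is not $i$-stable. For each $i$, such triples have total mass at most $\theta|M_i|$.
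\end{itemize}
For $c\in M_{i,a}$ we have $r_{i,a}\le(1+\delta)d(c,f_i)$. Since $kL\theta\Lambda^z=\delta$, the middle of $i$ has expected cost at most $(1+\delta)^z\alpha\,\cost(M_i)+O(\delta)|M_i|r_i^z$.

Finally, let $c\in C_j$ be far. Then $R_j\le2\delta\,d(c,f_j)$. The fraction that stays at $c$ travels at most $d(c,f_j)+2R_j\le(1+4\delta)d(c,f_j)$. If a fraction is displaced by $Y_{i,a}$, then the cell of $c$ lies in $\Omega_i$. By the definition of $\cP_1$, the function $d(\cdot,\ell_j)$ varies by at most $\delta r_i$ on this cell. So the displaced fraction travels at most $(1+4\delta)d(c,f_j)+\delta r_i$. Index $i$ displaces mass at most $|M_i|$. By \eqref{eq:tri}, the far clients pay at most $O(\delta)(Z+\sum_i|M_i|r_i^z)$ more than in the reference solution.

Adding these bounds and using \eqref{eq:mass} proves the lemma.
\end{proof}

\subsection{Restoring the heavy cores}

For each heavy $i$, choose a second index $t_i'$ from the window, uniformly and independently of everything else. Let $O_i=C\cap\Ball(g_i^{t_i},r_i)$ and $O_i'=C\cap\Ball(g_i^{t_i'},r_i)$. The first set will supply the new core. The second will receive the mass that the core displaces; its facility is not opened for this purpose.

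\begin{lemma}\label{lem:cores}
With probability at least $1-\delta$, all the sets $O_i,O_i'$ are pairwise disjoint, and $y(O_i)+y(O_i')\le\mu_i$ for every heavy $i$.
\end{lemma}
\begin{proof}
Fix a heavy $i$. By (P3), the $W$ sets $C\cap\Ball(g_i^t,r_i)$, for $t$ in the window, are disjoint subsets of $\Omega_i$. Let $\Gamma$ be the union of the cells that meet one of them. By (P3) and the definition of $\cP_1$, every client of $\Gamma$ is at distance more than $2r_i$ from all of $\ell_1,\dots,\ell_k$.

A client $c\in C_j$ that is not in a core has $d(c,\ell_j)\le d(c,f_j)+R_j\le\Lambda\,d(c,f_j)$. For a light core, $\sum_{c\in K_j}d(c,\ell_j)^z\le4\delta^zZ\le Z/k$. Therefore $\sum_j\sum_{c\in C_j\cap Q}d(c,\ell_j)^z\le2\Lambda^zZ$, and
\[
|Q\cap\Gamma|\le\frac{2\Lambda^zZ}{(2r_i)^z}\le(\Lambda^2/\delta)^z\mu_i.
\]

Let $\sigma(c)$ be the right side of \eqref{eq:load} with the terms of our fixed index $i$ omitted. Those terms vanish on $O_i$, so $y(O_i)\le\sigma(O_i)$. The vector $\sigma$ is independent of $t_i$, and $\sigma(\Gamma)\le2|Q\cap\Gamma|$ by Lemma~\ref{lem:claims}(i). Hence $\E\,y(O_i)\le2|Q\cap\Gamma|/W$. Similarly, $y$ is independent of $t_i'$, so $\E\,y(O_i')\le|Q\cap\Gamma|/W$. By Markov's inequality, the load bound fails for $i$ with probability at most $3(\Lambda^2/\delta)^z/W$.

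Now take two of the at most $2k$ chosen balls, with radii $r_j\le r_i$, and condition on the center of the first. By (P3), at most one of the $W$ possible centers of the second is within distance $2r_i$ of it. So the two balls meet with probability at most $1/W$.

The total failure probability is at most $(3k(\Lambda^2/\delta)^z+2k^2)\,\theta^3\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Conditioning on the event of Lemma~\ref{lem:cores} raises the expected cost by a factor of at most $1/(1-\delta)$. By Lemma~\ref{lem:fill}, we can fix an outcome in this event in which $(y_j)$ costs at most $\alpha\,\cost(Q)+O(k\delta)Z$.

Let $i$ be heavy. By (P2), there is a set $K_i'\subseteq O_i$ with
\[
|K_i|-\mu_i<|K_i'|\le|K_i|\qquad\text{and}\qquad\sum_{c\in K_i'}d(c,g_i)^z\le\cost(K_i)+\delta Z.
\]
Also by (P2), $|O_i'|>|K_i|-\mu_i>3\mu_i$. So the unused mass in $O_i'$ is at least $3\mu_i-y(O_i')\ge2\mu_i+y(O_i)$.

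Move all mass currently on $K_i'$ to unused fractions of $O_i'$, without changing the facilities it is assigned to. Assign $K_i'$ fully to $g_i$. Then assign a further $|K_i|-|K_i'|<\mu_i$ unused mass of $O_i'$ to $g_i$. By disjointness, the operations for different $i$ do not interfere.

Mass at most $\mu_i$ is moved, by distance at most $\Lambda r_i$. Since $\mu_i(\Lambda r_i/\delta)^z=Z$, inequality \eqref{eq:tri} bounds the increase in cost by $O(\delta)Z$. The further mass pays at most $\mu_i(\Lambda r_i)^z=\delta^zZ$.

Every $g_j$ now has load exactly $n_j$, so the assignment is feasible. Its cost is at most
\[
\alpha\,\cost(Q)+\sum_{i\text{ heavy}}\cost(K_i)+O(k\delta)Z\le\alpha\,\cost(C)+O(k\delta)Z.
\]
By Section~\ref{sec:prelims}, an integral assignment achieves the same bound.
\end{proof}

\section{Extensions, Metric Classes and Optimality}\label{sec:ext}

\subsection{Capacitated $k$-Facility Location with Outliers}

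Theorem~\ref{thm:main} also holds when the objective includes opening costs $o_f\ge0$. The test for $\opt=0$ now uses only facilities with $o_f=0$, and $Z$ is guessed from the total optimum. After color coding, guess each $o_{f_j}$ rounded up to a multiple of $\delta Z$, and delete the more expensive facilities from $F_j$. Every listed set has one facility from each $F_j$, so its opening cost exceeds that of the optimum by at most $k\delta Z$. The analysis of the connection cost is unchanged.

\subsection{The contrast of some classes}

\begin{lemma}\label{lem:classes}
The class of all metrics has contrast $3$. For $1\le\Delta\le3$, the metrics with nonzero distances in $[1,\Delta]$ have contrast $\Delta$. The following classes have contrast $1$:
\begin{enumerate}
\item[(i)] metrics of negative type, which include subsets of $\ell_p$ for $1\le p\le2$ \cite{DL};
\item[(ii)] metrics of doubling dimension at most $h$, for fixed $h$;
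\item[(iii)] shortest-path metrics of edge-weighted $K_h$-minor-free graphs, for fixed $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a pattern with $D=2$, the path $x_1,y_{\{1,2\}},x_2,y_{\{2\}}$ shows that $\rho\le3(1+\eta)$. If the distances lie in $[1,\Delta]$, then clearly $\rho\le\Delta$. Conversely, any bipartite graph becomes a metric if edges have length $1$, non-edges across the sides have length $\Delta$, and pairs within a side have length $\min\{2,\Delta\}$. This proves the first two statements.

For the rest, fix $\eta>0$ and take a pattern with $\rho=(1+\eta)^2$. After scaling, $d(x_t,y_S)\le1$ for $t\in S$, and $d(x_t,y_S)\ge1+\eta$ otherwise. It suffices to bound $D$ using these two inequalities.

(i) Negative type means that the points can be viewed as vectors with $d(x,y)=\|x-y\|^2$. Put the origin at $y_{[D]}$. Let $\sigma_1,\dots,\sigma_{D-1}$ be independent uniform signs, and let $S=\{D\}\cup\{t:\sigma_t=-1\}$. Then $\|x_t\|^2\le1$ and $\|y_S\|^2\le2$, so
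\[
\frac{(D-1)\eta}{2}\le\E\sum_{t<D}\sigma_t\Bigl(d(x_t,y_S)-1-\frac\eta2\Bigr)=\E\Bigl[\|y_S\|^2\sum_{t<D}\sigma_t-2\Bigl\langle\sum_{t<D}\sigma_tx_t,\,y_S\Bigr\rangle\Bigr]\le5\sqrt{D-1}.
\]
Thus $D\le1+100/\eta^2$.

(ii) The points $x_t$ lie in a unit ball and are pairwise at least $\eta$ apart. Thus $D\le(2+2/\eta)^{O(h)}$.

(iii) The unit balls around the points $y_S$ shatter $\{x_1,\dots,x_D\}$. The balls of a $K_h$-minor-free graph have VC-dimension at most $h-1$ \cite{CEV,BT}. Rational edge weights are handled by subdividing edges, which preserves $K_h$-minor-freeness for $h\ge4$. Thus $D<\max\{h,4\}$.
\end{proof}

Irrational $\ell_p$ distances can be replaced by a rational metric within a factor $1+\eta$. The same proof then excludes large patterns with $\rho=(1+\eta)^3$. Together with Theorem~\ref{thm:main}, this gives all our entries in Figure~\ref{fig:cor}.

\subsection{From \ckm to \ckmo without the parameter $m$}

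We use two known results.

\begin{proposition}[{\cite[Corollary 2]{Man}}]\label{prop:cover}
Assume randomized Gap-ETH. For every $\epsilon>0$, no FPT algorithm approximates \textsc{Max $k$-Coverage} within $1-1/e+\epsilon$, even if some $k$ sets are promised to cover the universe.
\end{proposition}

\begin{proposition}[\cite{NR}]\label{prop:ramsey}
Let $A$ and $G$ be finite linearly ordered structures over a finite relational language, and let $q\ge1$. There is such a structure $H$ for which every $q$-coloring of the induced copies of $A$ in $H$ is constant inside some induced copy of $G$.
\end{proposition}

Let $\cM_\tau$ be the class of finite metrics that embed into a member of $\cM$, after scaling, with distortion at most $1+\tau$. The following is the formal version of Theorem~\ref{thm:informal2}.

\begin{theorem}\label{thm:transfer}
Assume randomized Gap-ETH. Let $\cM$ be a class of metric spaces, and let $\gamma\ge1$ be a constant. Suppose that, for some $\tau>0$, outlier-free \textsc{Capacitated $(k,z)$-Clustering} has a $\gamma$-approximation on $\cM_\tau$ that is FPT in $k$. Then $\gamma\ge1+(\rho(\cM)^z-1)/e$. Consequently, for every fixed $\epsilon>0$, the problem with arbitrarily many outliers has a deterministic $(\gamma+\epsilon)$-approximation on $\cM$ in time $f(k)\cdot|I|^{O(1)}$.
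\end{theorem}
\begin{proof}
The second claim follows from the first and Theorem~\ref{thm:main}. Suppose that the first fails. Choose $1<\rho<\rho(\cM)$ and $0<\eta\le\min\{\tau,1\}$ such that $\rho'=\rho/(1+\eta)^2$ satisfies $\gamma<1+((\rho')^z-1)/e$. In particular $\rho'>1$. The class $\cM$ contains $(D,\rho,\eta)$-patterns for all $D$.

We first realize every bipartite graph $H$ in $\cM_\tau$. Extend $H$ so that vertices of $H$ on the same side have distinct neighborhoods, and each side has a vertex adjacent to the whole other side. Map the extended graph into a pattern of scale $1$, sending the left vertices to the points $x_t$ and a right vertex with neighborhood $S$ to $y_S$. All distances between distinct vertices of $H$ then lie in $[\lambda,6]$, where $\lambda=\min\{1,\rho-1-\eta\}>0$.

Round these distances up to multiples of a fixed positive rational number that is at most $\eta\lambda$. This preserves the triangle inequality, so we obtain a metric on $H$ in $\cM_\tau$. Its distances come from a finite set that does not depend on $H$. Edges have length at most $(1+\eta)^2$, and non-edges across the sides have length at least $\rho$.

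Now let $G$ be any bipartite graph, with its sides marked and its left side ordered before its right side. Pairs of vertices have four types: left--left, right--right, edge and non-edge. Apply Proposition~\ref{prop:ramsey} once per type, with the rounded distances as colors. This gives a metric on $G$ in $\cM_\tau$ in which the distance of a pair depends only on its type.

There are finitely many possible quadruples of distances, and a quadruple that works for a graph works for its induced subgraphs. So a single quadruple works for every $G$; otherwise none would work for a disjoint union of counterexamples. Fix this quadruple. Its edge length $p$ and non-edge length $q$ satisfy $q/p\ge\rho'$.

We finish with the reduction of Guha and Khuller \cite{GK}. Given an instance from Proposition~\ref{prop:cover}, put this metric on its incidence graph. The $n$ elements are the clients, and the sets are facilities of capacity $n$. The optimum is $np^z$. If a $\gamma$-approximate solution leaves a fraction $\varphi$ of the elements uncovered, then $(1-\varphi)p^z+\varphi q^z\le\gamma p^z$. Hence $\varphi\le(\gamma-1)/((\rho')^z-1)$, which is a constant below $1/e$. This contradicts Proposition~\ref{prop:cover}.
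\end{proof}

The distortion is needed only to make the hard instances constructible. For the classes in Figure~\ref{fig:cor}, with $\Delta$ rational, $\cM_\tau$ can be replaced by $\cM$. Indeed, either the contrast is $1$, or the proof of Lemma~\ref{lem:classes} gives the required metrics directly.

\section{Conclusion}

We showed that hard capacities and arbitrarily many outliers can be handled with ratio $1+(\rho(\cM)^z-1)/e+\epsilon$ on every class of metrics $\cM$, in time FPT in $k$. Under Gap-ETH, and up to small distortion, this matches the best ratio possible without outliers. Several questions remain. Can the dependence on $k$ be made singly exponential? Is there an unconditional black-box reduction from \ckmo to \ckm that is FPT in $k$ alone? Finally, our treatment of cores preserves cluster sizes but not the proportions of different groups. It would be interesting to know how far the dependence on $m$ can be reduced for the fair clustering problems of \cite{DGI}.

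\end{document}
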